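# A short convergence proof for the fixed-point proximity algorithm in ℓ₀ orthogonal wavelet inpainting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Xu and Zeng introduced a fixed-point proximity algorithm for an inpainting model built from the ℓ₀ norm, an orthogonal wavelet transform and a tight framelet system. Their main theorem states that, for fixed parameters $\alpha\in(0,1)$ and $\beta>0$, the objective values do not increase, the support eventually stops changing, and the iterates converge to a local minimizer. We give a short, self-contained proof of the whole theorem. It uses one expansion of a square and the elementary properties of projections, with no gradient of a Moreau envelope, descent lemma or convergence theorem for a splitting method. It also supplies an existence step that the original proof leaves unverified.

## 1. Introduction

Wavelet inpainting seeks an image $u\in\mathbb R^n$ when only some of its wavelet coefficients have been observed, possibly with errors. The data are

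$$f=PWu+\omega,$$

where $W$ is the wavelet transform, $P$ selects the observed coefficients and $\omega$ is noise. Shen, Xu and Zeng [11] regularized this problem with the Moreau envelope of the ℓ₀ norm of the framelet coefficients of $u$. For orthogonal $W$, they proposed an algorithm that alternates hard thresholding with a projection. Their main result, [11, Theorem 1], asserts its convergence to a local minimizer.

Convergence of thresholding algorithms has been studied from several directions. Iterative hard thresholding was analyzed for least squares in [4], and for smooth convex functions in [9]. For a related framelet model, the fixed points of block coordinate descent were shown in [13] to be local minimizers. The Kurdyka–Łojasiewicz theory [2,3] gives convergence to critical points for large classes of algorithms, provided that the iterates are bounded. The proof in [11] eliminates one variable, studies the resulting smooth function, and applies the convergence theorem for forward–backward splitting (see [6]) to a convex problem on the final support. This reduction to a convex problem was later used for other fidelity terms in [7,12].

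In this note we prove the theorem of [11] directly, under its original hypotheses. We place both variables in the space of framelet coefficients. There, once the support is fixed, the iteration is built from two projections and is visibly nonexpansive. Its steps are already known to tend to zero, so convergence requires only a fixed point. A pair of nearest points of two sets provides one. The individual devices are classical, and our contribution is the shorter route through them.

Section 2 recalls the model and the algorithm, and Section 3 contains the complete proof. Section 4 credits its ingredients and compares it with earlier proofs. Section 5 concludes the note.

## 2. The inpainting model and the fixed-point proximity algorithm

This section fixes the setting, which is that of [11, Sections 2–4].

We write $\|\cdot\|$ for the Euclidean norm, $\|z\|_0$ for the number of nonzero entries of $z$, and $N(z):=\{i:z_i=0\}$. Let $D\in\mathbb R^{q\times n}$ be a tight framelet matrix, so that $D^\top D=I$. Let $W\in\mathbb R^{n\times n}$ be orthogonal, which is the standing assumption under which the algorithm is defined and analyzed in [11]. Then

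$$A:=DW^\top=DW^{-1}\quad\text{satisfies}\quad A^\top A=I.$$

Let $P\in\mathbb R^{p\times n}$ consist of $p$ distinct rows of the identity matrix. For $f\in\mathbb R^p$ and $\sigma\ge0$, set

$$C:=\{y\in\mathbb R^n:\|Py-f\|\le\sigma\},\tag{1}$$

and let $\iota_C$ equal $0$ on $C$ and $+\infty$ elsewhere. Given $\beta>0$, the model is to minimize

$$G(z,y):=\frac1{2\beta}\|z-Ay\|^2+\|z\|_0+\iota_C(y),\qquad (z,y)\in\mathbb R^q\times\mathbb R^n.\tag{2}$$

With $\operatorname{prox}_{\varphi}(w):=\arg\min_x\{\frac12\|x-w\|^2+\varphi(x)\}$ and $\alpha\in(0,1)$, the algorithm reads

$$\begin{cases}z^{k+1}\in\operatorname{prox}_{\alpha\beta\|\cdot\|_0}\big(\alpha Ay^k+(1-\alpha)z^k\big),\\[2pt] y^{k+1}=\operatorname{prox}_{\iota_C}(A^\top z^{k+1}).\end{cases}\tag{3}$$

The starting point $(z^0,y^0)$ is arbitrary, and so is the choice made in the first line when there are several minimizers.

The first line is hard thresholding at the level $\tau:=\sqrt{2\alpha\beta}$. Indeed, minimizing one entry at a time shows that if $z\in\operatorname{prox}_{\alpha\beta\|\cdot\|_0}(w)$, then for each $i$,

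$$\text{either}\quad z_i=w_i\ \text{ and }\ |w_i|\ge\tau,\qquad\text{or}\quad z_i=0\ \text{ and }\ |w_i|\le\tau.\tag{4}$$

## 3. Convergence analysis

We now prove the convergence theorem, after two short lemmas about the set $S:=AC\subset\mathbb R^q$.

Since $A$ is a linear isometry, $S$ is nonempty, closed and convex. Let $\Pi z$ be the point of $S$ nearest to $z$. We use the two textbook inequalities

$$\langle z-\Pi z,\,s-\Pi z\rangle\le0\quad(s\in S),\qquad\qquad\|\Pi z-\Pi z'\|\le\|z-z'\|.\tag{5}$$

The first holds because $t\mapsto\|z-\Pi z-t(s-\Pi z)\|^2$ is smallest on $[0,1]$ at $t=0$. Adding its instances for $(z,\Pi z')$ and $(z',\Pi z)$ gives $\|\Pi z-\Pi z'\|^2\le\langle z-z',\Pi z-\Pi z'\rangle$, and hence the second.

**Lemma 1.** *If $y=\operatorname{prox}_{\iota_C}(A^\top z)$, then $Ay=\Pi z$. In particular, $Ay^k=\Pi z^k$ for all $k\ge1$.*

**Proof.** The difference $\|z-Ay\|^2-\|A^\top z-y\|^2=\|z\|^2-\|A^\top z\|^2$ does not depend on $y$. Hence the two squared distances have the same minimizer over $C$. □

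**Lemma 2.** *If $Q$ is the orthogonal projection onto a subspace $V$ of $\mathbb R^q$, then $Q\Pi v=v$ for some $v\in V$.*

**Proof.** We have $C=P^\top B+\ker P$, where $B$ is the closed ball with center $f$ and radius $\sigma$. Thus $V-S$ is the sum of the subspace $V+A\ker P$ and the compact set $-AP^\top B$. It is therefore closed, and so it has an element $v-s$ of least norm, with $v\in V$ and $s\in S$. Then $s$ is the point of $S$ nearest to $v$, and $v$ is the point of $V$ nearest to $s$. That is, $s=\Pi v$ and $v=Qs$. □

The following statement is Theorem 1 of [11].

**Theorem 1.** *Let $C$ be given by (1), $W$ be orthogonal, $D^\top D=I$, $\alpha\in(0,1)$ and $\beta>0$. Every sequence $\{(z^k,y^k)\}$ generated by (3) has the following properties.*

*(i) $G(z^{k+1},y^{k+1})\le G(z^k,y^k)$ for all $k\ge0$, and both $\|z^{k+1}-z^k\|$ and $\|y^{k+1}-y^k\|$ tend to $0$.*

*(ii) There is a $K>0$ such that $N(z^k)=N(z^K)$ for all $k\ge K$.*

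*(iii) The sequence converges to a local minimizer $(z^\star,y^\star)$ of $G$, and $G(z^k,y^k)\to G(z^\star,y^\star)$.*

**Proof.** *Item (i).* Put $r^k:=z^k-Ay^k$ and $d^k:=z^{k+1}-z^k$. We may assume that $y^k\in C$, since otherwise $k=0$ and $G(z^0,y^0)=+\infty$. The vector being thresholded in (3) is $z^k-\alpha r^k$. Comparing the minimizer $z^{k+1}$ with the competitor $z^k$ gives

$$\begin{aligned}2\alpha\beta\big(\|z^k\|_0-\|z^{k+1}\|_0\big)&\ge\|d^k+\alpha r^k\|^2-\|\alpha r^k\|^2\\&=\alpha\big(\|d^k+r^k\|^2-\|r^k\|^2\big)+(1-\alpha)\|d^k\|^2.\end{aligned}$$

By Lemma 1, $\|d^k+r^k\|=\|z^{k+1}-Ay^k\|\ge\|r^{k+1}\|$. Therefore

$$G(z^k,y^k)-G(z^{k+1},y^{k+1})\ge\frac{1-\alpha}{2\alpha\beta}\|d^k\|^2.\tag{6}$$

Since $G\ge0$ and $G(z^1,y^1)<+\infty$, it follows that $d^k\to0$. For $k\ge1$, Lemma 1 and (5) give $\|y^{k+1}-y^k\|=\|\Pi z^{k+1}-\Pi z^k\|\le\|d^k\|\to0$.

*Item (ii).* By (4), for $k\ge1$ every nonzero entry of $z^k$ has modulus at least $\tau$. Hence $N(z^{k+1})\ne N(z^k)$ forces $\|d^k\|\ge\tau$. It suffices to choose $K\ge1$ with $\|d^k\|<\tau$ for all $k\ge K$.

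*Item (iii), convergence.* Let $\Lambda:=N(z^K)$, and let $Q$ be the orthogonal projection that sets the entries indexed by $\Lambda$ to zero. By (4), Item (ii) and Lemma 1,

$$z^{k+1}=Tz^k\quad(k\ge K),\qquad\text{where}\quad Tz:=Q\big(\alpha\Pi z+(1-\alpha)z\big).\tag{7}$$

By (5), $T$ is nonexpansive. Consequently, *the distance from $z^k$ to any fixed point of $T$ is nonincreasing for $k\ge K$.*

We use this observation twice. First, the point $v$ of Lemma 2 is fixed by $T$, so $\{z^k\}$ is bounded and has a cluster point $z^\star$. Second, $z^\star$ is itself fixed, because $T$ is continuous and $Tz^k-z^k=d^k\to0$. Thus $\|z^k-z^\star\|$ is eventually nonincreasing and tends to $0$ along a subsequence, so $z^k\to z^\star$.

By Lemma 1, $y^k=A^\top\Pi z^k\to y^\star:=A^\top\Pi z^\star$, with $y^\star\in C$ and $Ay^\star=\Pi z^\star$. Since $|z_i^k|\ge\tau$ for $i\notin\Lambda$ and $k\ge K$, we have $N(z^\star)=\Lambda$. Hence $G(z^k,y^k)\to G(z^\star,y^\star)$.

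*Item (iii), local minimality.* Put $r:=z^\star-Ay^\star$. The equation $Tz^\star=z^\star$ says that $Qr=0$, that is, $r_i=0$ for $i\notin\Lambda$. For $z\in\mathbb R^q$ and $y\in C$, write $z-Ay=r+(z-z^\star)+(Ay^\star-Ay)$. Since $\langle r,Ay^\star-Ay\rangle\ge0$ by (5), we get

$$\|z-Ay\|^2\ge\|r\|^2+2\langle r,z-z^\star\rangle=\|r\|^2+2\sum_{i\in\Lambda}r_iz_i.$$

If $z$ is close enough to $z^\star$, then $z_i\ne0$ for $i\notin\Lambda$ and $|r_iz_i|\le\beta$ for $i\in\Lambda$. For such $z$,

$$G(z,y)-G(z^\star,y^\star)\ge\sum_{i\in\Lambda,\ z_i\ne0}\Big(1+\frac{r_iz_i}{\beta}\Big)\ge0.\tag{8}$$

Finally, $G(z,y)=+\infty$ for $y\notin C$. Hence $(z^\star,y^\star)$ is a local minimizer of $G$. □

We remark that the neighborhood in the last step can be made explicit. For $i\in\Lambda$ and $k\ge K$, (4) gives $\alpha|r_i^k|\le\tau$, so $|r_i|\le\tau/\alpha$. Both conditions preceding (8) therefore hold when $\|z-z^\star\|_\infty\le\tau/2$. Thus, under the hypotheses of Theorem 1,

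$$G(z,y)\ge G(z^\star,y^\star)\quad\text{for all }y\in\mathbb R^n\text{ and all }z\text{ with }\|z-z^\star\|_\infty\le\sqrt{\alpha\beta/2}.$$

## 4. Connection to existing proofs

This section records what the proof borrows and what it removes. Nothing here is needed for Theorem 1.

### 4.1. Sources of the ingredients

Obtaining a decrease such as (6) by testing a proximal step against the previous iterate is standard [2,4]. The argument for Item (ii) is the one in [4,9,11], and we do not simplify it. Lemma 1 is a form of [11, Lemma 2]. The link between forward–backward splitting and relaxed alternating projections is also known; see, for example, [1].

The description of nearest pairs as fixed points of a product of projections is due to Cheney and Goldstein [5]. The cluster point argument for nonexpansive maps goes back to Krasnosel'skiĭ [8]; see also Opial [10]. The entrywise estimate (8) follows the idea of [4] and [13, Theorem 2.2].

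### 4.2. Proofs through a smooth reduced function

The proof in [11] rests on five lemmas and on an auxiliary function $E$, which in our notation is $\frac12\operatorname{dist}(\cdot,S)^2$. The shortest alternative that we know from the literature is to make the same reduction and then follow Lu's analysis of iterative hard thresholding [9, Theorems 2.2 and 3.3]. The table compares the three arguments.

| Step | Proof in [11] | Proof through [9] | Section 3 |
|---|---|---|---|
| Preparation | Convexity and gradient of $E$, Lipschitz bound, relation of $E$ to $G$ | The same | Lemma 1 and (5) |
| Decrease of $G$ | Descent lemma and linearized subproblem | The same | One expanded square |
| Convergence | Cited forward–backward theorem | Three-point inequality, $O(1/k)$ bound on the values, cluster point argument | Cluster point argument |
| Existence of a solution on the final support | Not verified | A hypothesis of [9, Theorem 2.2] | Lemma 2 |
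| Local minimality | Through two auxiliary convex problems, last implication left to the reader | Through one such problem, last implication left to the reader | Inequality (8) |

The main saving is in the convergence step. A general convergence theorem for forward–backward splitting must establish that the iteration map is nonexpansive and that the steps tend to zero, or else estimate the objective values. Here the first property can be read off from (7), and the second is already part of Item (i). Local minimality then follows from the fixed-point equation, without first showing that the limit solves a convex problem.

### 4.3. The role of the constraint set

The forward–backward theorem invoked in [11] requires the convex problem on the final support to have a solution. Lemma 2 supplies one, and it is the only place where we use more about $C$ than its being nonempty, closed and convex. The proof therefore applies whenever $C$ is the sum of a nonempty compact convex set and a subspace.

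Some such property of $C$ is needed. Take $n=q=2$, $A=I$, $\alpha=1/2$ and $\beta=1$, so that $\tau=1$. Replace (1) by the closed convex set

$$C=\{(a,b):a>0,\ b\ge1/a\},$$

and start from $z^0=(2,0)$ and $y^0=\Pi z^0$. If $z^k=(t_k,0)$ with $t_k\ge2$, then $y^k=(a,1/a)$, where $a$ minimizes $(a-t_k)^2+a^{-2}$ over $a>0$. Thus $a=t_k+a^{-3}$, and so $t_k<a<t_k+1$. Thresholding keeps the first entry of $(z^k+y^k)/2$ and removes the second. Hence $z^{k+1}=(t_{k+1},0)$ with

$$t_{k+1}=t_k+\frac1{2a^3}\ge t_k+\frac1{2(t_k+1)^3}.$$

This forces $t_k\to\infty$. Items (i) and (ii) hold in this example, but Item (iii) fails. Every complete proof of Theorem 1 must therefore use the particular form of $C$, as Lemma 2 does.

## 5. Conclusion

We have proved the convergence theorem of Shen, Xu and Zeng in full from elementary properties of hard thresholding and projections. The proof covers every orthogonal wavelet transform, tight framelet system and starting point, with fixed $\alpha\in(0,1)$ and $\beta>0$. It establishes boundedness of the iterates and gives an explicit region on which the limit is a minimizer. Like the original theorem, it makes no claim about the FISTA-type and adaptive variants in [11, Section 7].
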